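\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\def\bits{\{0,1\}}
\newcommand{\Ex}{\mathop{\bf E\/}}

\title{One Stopping Rule Suffices:\\
A Short Proof of the Time-Space Lower Bound\\ for Parity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of Raz's theorem that parities cannot be
learnt with both subquadratic memory and subexponentially many samples.

More precisely, let $8c+6\alpha<1$. We show that a learner with $cn^2$ bits of
memory, who reads $2^{\alpha n}$ random linear equations modulo~2 satisfied by
a random $x\in\bits^n$, finds $x$ with probability $O(2^{-\alpha n})$, even if
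it may output a list of $2^{2n/3}$ guesses. This contains the original theorem,
in which $c<\frac1{20}$ and the list is an affine subspace of dimension at
most $\frac35 n$.

Earlier proofs study the distribution of $x$ given the learner's memory. We
study the ratio between the probability of a memory state on true samples and
its probability on random bits. The proof then reduces to one stopping rule and
one moment estimate. Its only tools are pairwise independence, the binomial
theorem and Jensen's inequality.
\end{abstract}

\section{Introduction}

A learner who receives random linear equations in $n$ unknown bits can store
about $n$ of them and solve the system, at the cost of quadratic memory. It can
also test the candidate solutions one by one, at the cost of exponentially many
samples. Steinhardt, Valiant and Wager~\cite{SVW} conjectured that one of these
two costs must be paid, and Raz~\cite{Raz16} proved it.

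We give a simpler proof of Raz's theorem. The entire argument is in
Sections~\ref{sec:ratios} and~\ref{sec:main}, and it relies on no earlier
result about learning, extractors or Fourier analysis.

\subsection{Previous Proofs}\label{sec:previous}

The proof in~\cite{Raz16} simulates an arbitrary learner by one whose states
are labeled by affine subspaces, using a decomposition of mixtures of
subspaces, and then proves a lower bound for learners of that kind.
Moshkovitz and Moshkovitz~\cite{MM} gave a general argument based on mixing.

The simplest proof that we know of, and the closest to ours, is Raz's second
proof~\cite{Raz17}, in the form given to it by Garg, Raz and Tal~\cite{GRT}
(see also Beame, Oveis Gharan and Yang~\cite{BOY}). It follows the posterior
distribution of $x$ given the memory state, and stops the computation in three
cases:
\begin{enumerate}
\item the posterior has a large $\ell_2$ norm;
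\item the posterior gives a large weight to the true $x$;
\item the next equation splits the posterior unevenly.
\end{enumerate}
Each case needs its own probability estimate. For the first, one fixes a target
state and tracks a high moment of the inner product between the current
posterior and the target's posterior. This requires bounds on normalization
factors and on the norm of the target, followed by a case analysis that uses
the extractor property of inner product. Liu, Raz and Zhan~\cite{LRZ} recast
the moment in terms of ``badness levels'', keeping the three rules.

\subsection{What Is Borrowed and What Is New}

From~\cite{Raz17,GRT} we take the plan of truncating the computation, tracking
a moment of order $\Theta(n)$, using convexity when paths merge, and using the
memory bound only in a final union bound. Comparison with a null distribution
is a standard device in statistics. In the context of bounded memory, null
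distributions appear in~\cite{Shamir,DS,GKR}, and Dagan and Shamir~\cite{DS}
also use truncation and pairwise uncorrelated likelihood ratios. Our variance
computation is the usual one behind Lindsey's lemma (see~\cite{CG}).

Two choices are, to our knowledge, new in proofs of this theorem.
First, we replace posteriors by likelihood ratios with respect to a run of the
same program on random bits. These obey an exact recursion with no
normalization factors, which removes the third rule. Second, the target of our
moment is the \emph{set of secrets on which a state stops the computation}.
The moment then bounds the cost of the truncation directly, which removes the
first rule and all the norm estimates. Only an analogue of the second rule is
left. As a result, the central one-step estimate becomes a binomial expansion
whose linear term has mean exactly zero, and it needs no case analysis.

\subsection{Our Result}

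\subsubsection*{Parity Learning}

Let $x,a_1,a_2,\ldots$ be independent and uniform in $\bits^n$, and let
$b_t=a_t\cdot x$ (modulo~2). The learner is shown the samples $(a_t,b_t)$ in
order, each of them once, and has to find the secret~$x$.

\subsubsection*{Main Result}

\begin{theorem}\label{thm:1}
Let $c,\alpha>0$ be constants with $8c+6\alpha<1$. An algorithm for parity
learning that has at most $cn^2$ bits of memory and reads at most
$2^{\alpha n}$ samples outputs $x$ with probability $O(2^{-\alpha n})$.
\end{theorem}

In Section~\ref{sec:main} we prove the formal version, Theorem~\ref{thm:2},
for branching programs that output any set of at most $2^{2n/3}$ candidates.
Every $c<\frac18$ admits a suitable $\alpha$, so Theorem~\ref{thm:2} implies
both Theorem~1 and Theorem~2 of~\cite{Raz16}. Those assume $c<\frac1{20}$, and
allow as output a single string and an affine subspace of dimension at most
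$\frac35n$, respectively.

\section{Preliminaries}

For $f:\bits^n\to\mathbb{R}$ and a nonempty $S\subseteq\bits^n$, we write
$\Ex_{z\in S}f(z)$ for the average of $f$ over~$S$.

Let $(a,b)$ be uniform in $\bits^n\times\bits$, and let
$\chi(z)=(-1)^{a\cdot z+b}$. For $z\neq z'$, each of $b$ and
$a\cdot(z\oplus z')$ is a uniform bit, and $b$ is independent of $a$. Hence
\begin{equation}\label{eq:pairwise}
\Ex[\chi(z)]=0 \qquad\mbox{and}\qquad \Ex[\chi(z)\chi(z')]=0 .
\end{equation}

\section{Proof Outline}

\subsubsection*{Likelihood Ratios}

Let $q(v)$ be the probability that the learner reaches the state $v$ when it is
fed random bits. Let $f_v(z)$ be the factor by which this probability changes
when it is fed true samples with secret $z$. One sample either doubles this
ratio or sets it to zero, and merging several histories into one state averages
their ratios. We stop the learner, and concede that it has won, as soon as
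$f_v(x)$ exceeds a threshold $K\approx 2^{n/4}$. Runs that were stopped are not
counted in later ratios, so no ratio exceeds $2K$.

\subsubsection*{Why the Learner Rarely Wins}

Let $S_v$ be the set of secrets with which the learner wins at $v$. The
probability of winning at $v$ is at most $2K\,q(v)\,|S_v|/2^n$, so states with
a small $S_v$ contribute little in total.

On the other hand, fix a large set $S$. By~\eqref{eq:pairwise}, doublings and
zeroings nearly cancel over $S$, so a random sample hardly changes the average
ratio on $S$. Even the $k$-th moment of this average stays bounded, for
$k\approx n/2$. Taking $S=S_v$, we find that a state with a large $S_v$ has
$q(v)=O(K^{-k})$, which is about $2^{-n^2/8}$. There are too few states for
such probabilities to add up.

\section{Branching Programs for Parity Learning}

We use the model of~\cite{Raz16}, with arbitrary sets as outputs.

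\begin{definition} {\bf Branching Program:}
A program of length $m\geq1$ and width $d$ has layers $L_0,\ldots,L_m$ of at
most $d$ vertices each, where $L_0$ consists of the start vertex. For $t<m$,
each vertex of $L_t$ has one edge into $L_{t+1}$ for every label
$(a,b)\in\bits^n\times\bits$. Each $v\in L_m$ is called a leaf and has an
output $w(v)\subseteq\bits^n$.

{\bf Computation-Path:} This is the path from the start vertex whose labels
are the samples $(a_1,b_1),\ldots,(a_m,b_m)$. The program succeeds if this path
ends at a leaf $v$ with $x\in w(v)$.
\end{definition}

An algorithm with $cn^2$ bits of memory gives a program of width $2^{cn^2}$,
once its random coins, if any, are fixed in the best way. As
in~\cite[Theorem~2]{Raz16}, all leaves lie in the last
layer.\footnote{Earlier leaves can be extended to the last layer. This
multiplies the width by at most $m+1$, which is absorbed by an arbitrarily
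small increase in $c$.}

\begin{definition} {\bf Null-Path:}
Let $(a'_1,b'_1),\ldots,(a'_m,b'_m)$ be independent and uniform in
$\bits^n\times\bits$. The null-path $V_0,\ldots,V_m$ is the path from the start
vertex with these labels. We write
$$q(v)=\Pr[V_t=v]\ \mbox{ for } v\in L_t,
\qquad\quad \chi_t(z)=(-1)^{a'_t\cdot z+b'_t}.$$
\end{definition}

We discard vertices that cannot be reached from the start vertex, so that
$q(v)>0$ for all~$v$.

\section{From Branching Programs to Likelihood Ratios}\label{sec:ratios}

Fix a program of length $m$ and a threshold $K\geq1$. The next definition is by
induction on the layer of $v$.

\begin{definition} {\bf Ratios and Stopping Sets:}
Let $E_v$ be the event that the computation-path reaches $v$, and that
$x\notin S_u$ for every vertex $u$ preceding $v$ on this path. Define
$$
f_v(z)=\frac{\Pr[E_v\mid x=z]}{q(v)},
\qquad\quad
S_v=\begin{cases}
\{z: f_v(z)>K\} & \mbox{if $v$ is not a leaf,}\\
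w(v) & \mbox{if $v$ is a leaf.}
\end{cases}
$$
We say that the computation-path stops at $v$ if $E_v$ occurs and $x\in S_v$.
\end{definition}

The functions $f_v$ and the sets $S_v$ are not random: they are determined by
the program and by $K$. At the start vertex, $f_v\equiv1$ and $S_v=\emptyset$.
For a non-leaf $u$, let $g_u$ equal $0$ on $S_u$ and $f_u$ elsewhere. Thus,
$$0\leq g_u\leq\min\{f_u,K\}.$$

\begin{lemma}\label{lem:recursion}
For every $1\leq t\leq m$, $v\in L_t$ and $z\in\bits^n$,
$$f_v(z)=\Ex\big[\,g_{V_{t-1}}(z)\,(1+\chi_t(z))\ \big|\ V_t=v\,\big].$$
In particular, $f_v(z)\leq 2K$.
\end{lemma}

\begin{proof}
Condition on $x=z$. The computation-path reaches $u\in L_{t-1}$, without
stopping at $u$ or earlier, with probability $q(u)g_u(z)$. Independently of
this, the next sample equals $(a,b)$ with probability
$2^{-(n+1)}(1+(-1)^{a\cdot z+b})$. Summing over the edges into $v$, each given
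by its tail $u$ and its label $(a,b)$, we get
$$
\Pr[E_v\mid x=z]=\sum_{(u,a,b)\to v}
q(u)\,2^{-(n+1)}\cdot g_u(z)\big(1+(-1)^{a\cdot z+b}\big).
$$
The null-path uses the edge $(u,a,b)$ with probability $q(u)2^{-(n+1)}$, so
dividing by $q(v)$ gives the stated conditional expectation.
\end{proof}

\section{The Time-Space Lower Bound}\label{sec:main}

We first show that the null-path is very unlikely to visit a given vertex whose
ratio is large on a large set. The theorem then follows by summing over the
vertices.

\begin{lemma}\label{lem:moment}
Let $k\geq2$ be an integer, and let $S\subseteq\bits^n$ satisfy
$|S|\geq m2^kK$. Then, for every vertex $v$,
$$q(v)\cdot\Big(\Ex_{z\in S}f_v(z)\Big)^k\leq5 .$$
\end{lemma}

\begin{proof}
Let $Z_t=\Ex_{z\in S}f_{V_t}(z)$. It suffices to show that $\Ex[Z_t^k]\leq5$
for all $t$, since for $v\in L_t$ the quantity in the lemma is one of the
non-negative terms of this expectation.

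Fix $1\leq t\leq m$, and let
$$
Y=\Ex_{z\in S}\,g_{V_{t-1}}(z),
\qquad\quad
D=\Ex_{z\in S}\,g_{V_{t-1}}(z)\chi_t(z).
$$
Then $|D|\leq Y\leq Z_{t-1}$. By Lemma~\ref{lem:recursion},
$Z_t=\Ex[Y+D\mid V_t]$, so by Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Ex[Z_t^k]\leq\Ex[(Y+D)^k].
\end{equation}

The vertex $V_{t-1}$ determines $Y$ and is independent of $\chi_t$. Hence,
by~\eqref{eq:pairwise} and since $g_{V_{t-1}}\leq K$,
$$
\Ex[D\mid V_{t-1}]=0,
\qquad\quad
\Ex[D^2\mid V_{t-1}]=\frac1{|S|^2}\sum_{z\in S}g_{V_{t-1}}(z)^2
\leq\frac{KY}{|S|}\leq\frac{Y}{m2^k}.
$$
Since $|D|\leq Y$, we have $Y^{k-i}D^i\leq Y^{k-2}D^2$ for $2\leq i\leq k$, so
the binomial theorem gives
$$(Y+D)^k\leq Y^k+kY^{k-1}D+2^kY^{k-2}D^2 .$$
Therefore,
$$
\Ex[(Y+D)^k\mid V_{t-1}]\leq Y^k+\frac{Y^{k-1}}m\leq Y^k+\frac{1+Y^k}m .
$$
Together with~\eqref{eq:jensen} and $Y\leq Z_{t-1}$, this yields
$$1+\Ex[Z_t^k]\leq\Big(1+\frac1m\Big)\big(1+\Ex[Z_{t-1}^k]\big).$$
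As $Z_0=1$, we conclude that $1+\Ex[Z_t^k]\leq2(1+\frac1m)^m\leq 2e<6$ for all
$0\leq t\leq m$.
\end{proof}

\begin{theorem}\label{thm:2}
Let $c,\alpha>0$ be constants with $8c+6\alpha<1$. Consider a branching program
for parity learning of length $m\leq2^{\alpha n}$ and width $d\leq2^{cn^2}$, in
which $|w(v)|\leq2^{2n/3}$ for every leaf $v$. Its success probability $\beta$
satisfies
$$\beta\leq2\cdot2^{-\alpha n}+2^{-\Omega(n^2)}=O(2^{-\alpha n}).$$
\end{theorem}

\begin{proof}
We may assume that $n\geq4$. Set
$$k=\lfloor n/2\rfloor,\qquad K=2^{(1-6\alpha)n/4},\qquad
s=2^{\alpha n}\,2^{n/2}K=2^{(3-2\alpha)n/4}.$$
Then $s\geq m2^kK$. Since $\alpha<\frac16$, we also have $K\geq1$ and
$s\geq2^{2n/3}$.

If the program succeeds then the computation-path stops somewhere, at its leaf
if not before. It never stops at the start vertex. By
Lemma~\ref{lem:recursion}, it stops at any other vertex $v$ with probability
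\begin{equation}\label{eq:stop}
2^{-n}\sum_{z\in S_v}q(v)f_v(z)\ \leq\ 2K\cdot q(v)\cdot\frac{|S_v|}{2^n}.
\end{equation}

We sum~\eqref{eq:stop} over one layer. The values $q(v)$ in a layer add up
to~1, so the vertices with $|S_v|\leq s$ contribute at most $2Ks2^{-n}$.
A vertex with $|S_v|>s$ is not a leaf, so $f_v>K$ on $S_v$, and
Lemma~\ref{lem:moment} with $S=S_v$ gives $q(v)\leq5K^{-k}$. There are at most
$d$ such vertices, and they contribute at most $2K\cdot5dK^{-k}$. Adding up the
layers $L_1,\ldots,L_m$,
$$
\beta\ \leq\ 2mKs2^{-n}+10\,mdK^{1-k}
\ \leq\ 2\cdot2^{-\alpha n}+2^{(8c+6\alpha-1)n^2/8+O(n)}.
$$
The last term is $2^{-\Omega(n^2)}$, because $8c+6\alpha<1$.
\end{proof}

\begin{remark}
Suppose that each $b_t$ is correct only with probability $\frac{1+\rho}2$,
independently, where $0<\rho\leq1$. Then Lemma~\ref{lem:recursion} holds with
$1+\rho\chi_t$ in place of $1+\chi_t$. Expanding $(Y+\rho D)^k$ gives
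Lemma~\ref{lem:moment} with $(1+\rho)^k$ in place of $2^k$. Taking
$k=\lfloor n/(2\log_2(1+\rho))\rfloor$, we obtain Theorem~\ref{thm:2} for width
up to $2^{cn^2/\log_2(1+\rho)}$. Thus the same proof gives the
$\Omega(n^2/\rho)$ memory bound of Garg, Kothari, Liu and Raz~\cite{GKLR} for
noisy parities.
\end{remark}

\end{document}
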